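# WORST-CASE COMPLEXITY OF EXACT AND TRUNCATED NEWTON ALGORITHMS WITH A HALF-QUADRATIC STEPSIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labat and Idier proved that Newton directions, truncated after any number of conjugate gradient iterations and combined with a half-quadratic (HQ) stepsize, give a convergent algorithm for convex penalized least squares (PLS) criteria. We determine its worst-case speed for the Geman & Reynolds stepsize. The observation matrix is the identity, there is no preconditioning, the potential is fixed, and the regularization matrix and the dimension are arbitrary. Let $1+\chi$ be the usual bound on the condition number, with $\chi$ large. For the hyperbolic potential, reducing the optimality gap by a factor $\varepsilon\le1/2$ takes $\Theta(\chi^{5/3}\ln(1/\varepsilon))$ iterations in the worst case. This holds for the exact Newton direction and for each fixed number $I\ge2$ of inner iterations, and it remains true with an exact line search. In contrast, $O(\chi\ln(1/\varepsilon))$ iterations suffice for $I=1$ and for every truncated HQ algorithm. For a class of smooth convex potentials $\phi$ of linear growth, the factor $\chi^{5/3}$ becomes $\chi^2/T$, where $\phi''(T)=\phi''(0)/\chi$. For the Geman & Yang stepsize, we obtain bounds that do not match.

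**Key words.** Lower bounds, half-quadratic algorithms, truncated-Newton methods, conjugate gradient, exact line search, edge-preserving regularization.

**AMS subject classifications.** 68W40, 90C25, 90C60, 49M15, 65Y20

## 1. Introduction.

We consider the estimation of $x\in\mathbb R^N$ from data $y$ by minimization of the PLS criterion

$$\mathcal J(x)=\tfrac12\|x-y\|^2+\lambda\sum_{c=1}^C\phi([Vx]_c),\tag{1.1}$$

where $\lambda>0$, $V\in\mathbb R^{C\times N}$, and $\phi$ is a convex edge-preserving potential with $\max\phi''=\phi''(0)=1$. The main example is the hyperbolic potential $\phi(t)=\sqrt{1+t^2}$. Let $\omega(t)=\phi'(t)/t$, with $\omega(0)=1$. The HQ matrices of Geman and Reynolds (GR) [7] and of Geman and Yang (GY) [8] are

$$B_{\rm GR}(x)=\mathrm{Id}+\lambda V^{\rm t}\,\mathrm{Diag}\{\omega([Vx]_c)\}V,\qquad B_{\rm GY}=\mathrm{Id}+\lambda V^{\rm t}V/a,\quad 0<a\le1 .$$

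Let $u_I(A,g)$ be the result of $I$ conjugate gradient (CG) iterations on $Au=-g$, started at zero, and let $u_\infty(A,g)=-A^{-1}g$. Labat and Idier [13] study the scheme

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=u_{I_k}(A_k,\nabla\mathcal J(x_k)),\tag{1.2}$$

$$\alpha_k=-\theta\,\frac{d_k^{\rm t}\nabla\mathcal J(x_k)}{d_k^{\rm t}B_kd_k},\qquad 0<\theta<2,\tag{1.3}$$

where $B_k$ is an HQ matrix. The choice $A_k=B_k$ gives the *truncated HQ algorithms*. The choice $A_k=\nabla^2\mathcal J(x_k)$, which they introduce, gives the *Newton algorithms* with GR or GY stepsize. They prove that all of these converge, for any $\{I_k\}$. We ask whether the Newton algorithms also share the speed guarantees of the HQ algorithms. Besides (1.3), we allow $\alpha_k$ to be given by an exact line search (LS).

If $\lambda\|V\|^2\le\chi$, the spectrum of the Hessian lies in $[1,1+\chi]$. For a given algorithm and $0<\varepsilon<1$, consider the first index $k$ such that

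$$\mathcal J(x_k)-\min\mathcal J\le\varepsilon\,(\mathcal J(x_0)-\min\mathcal J).$$

Let $K(\chi,\varepsilon)$ be its supremum over all $N,C,V,\lambda,y,x_0$ with $\lambda\|V\|^2\le\chi$. The potential is fixed, and arithmetic is exact.

For the Newton algorithms, inequality (3.11) of [13] gives $K=O(\chi^3\ln(1/\varepsilon))$. The classical analysis of the damped phase of Newton's method [3, §9.5] leads to $O(\chi^2\ln(1/\varepsilon))$, which is still worse than the bound for steepest descent. See [14] for a recent discussion of this mismatch, and [6] for worst-case analyses over general function classes. Newton's method is known to behave poorly on smoothed total variation [5]. Rigorous examples of slowness or failure [4, 11, 15] use functions designed around a prescribed trajectory, rather than a given potential. Oracle lower bounds [2] also apply to accelerated gradient methods, so they cannot exceed $O(\sqrt\chi\ln(1/\varepsilon))$. We know of no earlier lower bound that is superlinear in $\chi$ for a standard potential.

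Our contribution is the exact order of $K$. Let $\phi$ satisfy Assumption 2.1 below, and define $T(\chi)>0$ by $\phi''(T(\chi))=1/\chi$. For the Newton algorithm with GR or LS stepsize and any fixed $I\in\{2,3,\dots,\infty\}$, we prove that

$$K(\chi,\varepsilon)=\Theta\Big(\frac{\chi^2}{T(\chi)}\ln\frac1\varepsilon\Big)\quad\text{as }\chi\to\infty,\text{ uniformly in }\varepsilon\le\tfrac12 .\tag{1.4}$$

For the hyperbolic potential, the exponent of $\chi$ is thus $5/3$.

The lower bound is the harder part. A row of $V$ supplies substantial curvature only near one hyperplane, and all rows share the budget $\chi$, so the Hessian cannot be prescribed freely at each iterate. We build a planar criterion on which the *constant* stepsize iteration reuses the same rows. It oscillates for an arbitrarily long time far from the minimizer, and then escapes. A descent method cannot behave in this way on a single copy. It can on a weighted sum of copies that escape one after another, since the escaping copies supply the decrease. Geometric weights then make the stepsize rule return a constant value. Cycles have been used as obstructions to fast convergence in [10], and self-similar trajectories in [15].

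Section 2 collects properties of the directions and derives the upper bounds. Section 3 proves the lower bounds. Section 4 specializes the results to usual potentials.

## 2. Background material and upper bounds.

The following assumption is in force throughout.

**Assumption 2.1.**

(i) $\phi$ is even and $\mathcal C^2$, and $\phi''$ is positive and strictly decreasing on $[0,\infty)$.

(ii) $\phi''(0)=1$ and $\lim_{t\to\infty}\phi'(t)=1$.

(iii) $t\phi''(t)$ is nonincreasing on $[t_0,\infty)$ for some $t_0\ge1$.

When $\phi'$ is bounded, (ii) is only a normalization. The function $\omega$ is nonincreasing on $[0,\infty)$, and $\omega(t)\le\min(1,1/|t|)$. Moreover, $t\phi''(t)\le2(\phi'(t)-\phi'(t/2))\to0$ as $t\to\infty$. Hence

$$T(\chi)\to\infty,\qquad T(\chi)/\chi\to0\qquad(\chi\to\infty).\tag{2.1}$$

By convention, $\theta=1$ for the LS stepsize, and $a=1$ for the GR and LS stepsizes.

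Let $A$ be a self-adjoint operator on a real Hilbert space, with $\mathrm{Id}\preceq A\preceq L\,\mathrm{Id}$, and let $g\ne0$. The CG iterate is characterized [9] by

$$u_I\in\mathcal K_I=\mathrm{span}(g,Ag,\dots,A^{I-1}g),\qquad Au_I+g\perp\mathcal K_I .\tag{2.2}$$

It is therefore the $A$-orthogonal projection of $u_\infty$ on $\mathcal K_I$, so that

$$-\langle g,u_I\rangle=\langle u_I,Au_I\rangle\ge\langle u_1,Au_1\rangle\ge\|g\|^2/L,\qquad 1\le I\le\infty.\tag{2.3}$$

**Lemma 2.2.** *Let $g_n\to g\neq0$, and let $A_n\to A$ strongly, with $\mathrm{Id}\preceq A_n\preceq L\,\mathrm{Id}$. Then $u_I(A_n,g_n)\to u_I(A,g)$ for $1\le I\le\infty$.*

*Proof.* For $I=\infty$, use $A_n^{-1}-A^{-1}=A_n^{-1}(A-A_n)A^{-1}$. For finite $I$, note that $A_n^ig_n\to A^ig$ for each $i$. If $\dim\mathcal K_I=I$, the linear system expressing (2.2) in this basis is nonsingular, and the claim follows. If $\dim\mathcal K_I=r<I$, then $u_r(A_n,g_n)\to u_r(A,g)=u_I(A,g)=-A^{-1}g$. The $A_n$-norm error of $u_I(A_n,g_n)$ is at most that of $u_r(A_n,g_n)$, so it also tends to zero. □

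**Lemma 2.3.** *If $\lambda\|V\|^2\le\chi$ and $T=T(\chi)\ge t_0$, then $B_{\rm GR}(x)\preceq(1+t_0\chi/T)\,\nabla^2\mathcal J(x)$ for all $x$.*

*Proof.* For $t\ge T$, we have $\omega(t)\le1/T$. For $t_0\le t\le T$, we have $t\phi''(t)\ge T/\chi$, so $\omega(t)\le1/t\le(\chi/T)\phi''(t)$. For $0\le t\le t_0$, we have $\omega(t)\le\phi''(t)/\phi''(t_0)\le(t_0\chi/T)\phi''(t)$. Thus $\omega\le(t_0\chi/T)\phi''+1/T$ everywhere, and

$$B_{\rm GR}\preceq\mathrm{Id}+(t_0\chi/T)(\nabla^2\mathcal J-\mathrm{Id})+(\chi/T)\,\mathrm{Id}\preceq(1+t_0\chi/T)\nabla^2\mathcal J.\qquad\square$$

**Theorem 2.4.** *Let $\lambda\|V\|^2\le\chi$ and $T(\chi)\ge t_0$. For any sequence $\{I_k\}$, each iteration multiplies $\mathcal J-\min\mathcal J$ by at most $1-\theta(2-\theta)/R$, where*

- *$R=(1+\chi)(1+t_0\chi/T(\chi))$ for the Newton algorithms with GR or LS stepsize;*
- *$R=(1+\chi)(1+\chi/a)$ for the Newton algorithms with GY stepsize;*
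- *$R=1+\chi/a$ for the truncated HQ algorithms, and for the Newton algorithms with $I_k\equiv1$.*

*Proof.* Let $g=\nabla\mathcal J(x_k)$. The HQ matrices define quadratic majorants of $\mathcal J$ at $x_k$ [1]. As in [13, Lemma 3.6], this gives

$$\mathcal J(x_k)-\mathcal J(x_{k+1})\ge\frac{\theta(2-\theta)}2\,\frac{(d_k^{\rm t}g)^2}{d_k^{\rm t}B_kd_k}.$$

The LS stepsize does at least as well as the GR stepsize with $\theta=1$. The last quotient is at least $\|g\|^2/R$. This follows from (2.3), together with Lemma 2.3 in the first case and $B_k\preceq(1+\chi/a)\mathrm{Id}$ in the other two. Finally, $\|g\|^2\ge2(\mathcal J(x_k)-\min\mathcal J)$ by strong convexity. □

## 3. Lower bounds.

In this section, we consider a Newton algorithm with $I_k\equiv I$ and one of the three stepsizes.

### 3.1. Results for general cells.

For $w>0$, let $\phi_w(t)=w^2\phi(t/w)$. Then $|\phi_w'|\le w$, $\phi_w''(t)=\phi''(t/w)$ and $\phi_w'(t)/t=\omega(t/w)$.

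**Definition 3.1.** A *cell* is a function on a Euclidean space given by a finite sum

$$F(x)=\tfrac12\|x-y\|^2+\sum_cq_c\,\phi_{w_c}(v_c^{\rm t}x+r_c),\qquad q_c,w_c>0.$$

Its *stiffness* is $\|\sum_cq_cv_cv_c^{\rm t}\|$. Its GR and GY matrices are

$$\mathrm{Id}+\sum_cq_c\,\omega\big((v_c^{\rm t}x+r_c)/w_c\big)v_cv_c^{\rm t}\qquad\text{and}\qquad\mathrm{Id}+\frac1a\sum_cq_cv_cv_c^{\rm t}.$$

Let $Q$ be a continuous function on $[1,\infty)$. A *$Q$-orbit* of $F$ is a sequence $(p_n)_{n\in\mathbb Z}$ such that

$$s_n:=p_{n+1}-p_n=-Q(A_n)g_n,\qquad\text{where } g_n=\nabla F(p_n),\quad A_n=\nabla^2F(p_n).$$

For the GR and GY stepsizes, its *surplus* is $\sigma_n=-\theta g_n^{\rm t}s_n-s_n^{\rm t}B(p_n)s_n$, where $B$ is the corresponding matrix. For the LS stepsize, it is $\sigma_n=-g_{n+1}^{\rm t}s_n$.

Consider finitely many cells $F^j$, each with a $Q$-orbit for the same $Q$, together with weights $\pi^j\ge0$ and a number $\rho\in(0,1)$. For any quantity $f_n^j$ attached to the orbits, write

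$$[\![f]\!]=\sum_j\pi^j\sum_{n\in\mathbb Z}\rho^{-n}f_n^j .$$

**Lemma 3.2.** *Assume that the cells have stiffness less than $\chi$, that $0<[\![\,\|g\|^2]\!]<\infty$, and that*

$$[\![\sigma]\!]=0.\tag{3.1}$$

*If $I=\infty$, assume that $Q(t)=\tau/t$ for some $\tau>0$. If $I<\infty$, assume that $Q$ is a polynomial of degree less than $I$ and that, for some $\beta>0$,*

$$[\![(g+\beta As)^{\rm t}P(A)g]\!]=0\quad\text{for all polynomials $P$ of degree less than $I$.}\tag{3.2}$$

*Then $K(\chi,\varepsilon)\ge\ln(1/\varepsilon)/\ln(1/\rho)$ for all $\varepsilon\in(0,1)$.*

*Proof.* We first construct a trajectory in infinite dimension. Discard the cells of zero weight, and translate the others so that their minimizer is $0$. Let $X$ be the Hilbert space of families $x=(x_n^j)$ with squared norm $[\![\,\|x\|^2]\!]<\infty$, and let

$$\mathcal F(x)=\sum_{j,n}\pi^j\rho^{-n}\big(F^j(x_n^j)-\min F^j\big).$$

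This function is strongly convex, with Lipschitz gradient $(\nabla F^j(x_n^j))$. Define its Hessian and HQ operators block by block. Then the algorithm makes sense on $X$.

Consider the point $x^{(k)}=(p^j_{n+k})$, which belongs to $X$ since $\|p_n^j\|\le\|g_n^j\|$, and the vector $s^{(k)}=(s^j_{n+k})$. Shifting the index $n$ by $k$ multiplies every bracket by $\rho^k$. By (2.2) and (3.2), the direction at $x^{(k)}$ is $\beta s^{(k)}$ if $I<\infty$. It is $s^{(k)}/\tau$ if $I=\infty$. By (3.1), the step taken along this direction is exactly $s^{(k)}$. Hence $\{x^{(k)}\}$ is a trajectory of the algorithm, and

$$\mathcal F(x^{(k)})=\rho^k\mathcal F(x^{(0)})>0=\min\mathcal F .$$

Fix $k$ with $\rho^k>\varepsilon$. It remains to find a criterion (1.1) whose relative gap still exceeds $\varepsilon$ after $k$ iterations.

The blocks of the Hessian and HQ operators are continuous and uniformly bounded, so these operators depend strongly continuously on $x$. By Lemma 2.2, the direction is continuous on $X\setminus\{0\}$. So is the stepsize. For LS, this holds because minimizers of convex functions on $\mathbb R$ converge when the functions converge pointwise to a strongly convex limit.

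We may therefore set all but finitely many blocks of $x^{(0)}$ to zero, and keep a relative gap above $\varepsilon$ at iteration $k$. The zero blocks never move and can be removed. Multiply each remaining variable by the square root of its weight. This isometry turns the criterion into a single cell of stiffness less than $\chi$, since it rescales $y,w_c,r_c$ and leaves $q_c,v_c$ unchanged.

Finally, we bring this cell to the form (1.1). Add one variable $x'$, with datum $1/\eta$. For each $c$, let $V$ contain $\lfloor q_cw_c^2/\lambda\rfloor$ copies of the row $(v_c^{\rm t},\eta r_c)/w_c$. In the variables $x$ and $x''=x'-1/\eta$, the resulting criterion tends to $F(x)+x''^2/2$ as $\lambda,\eta\to0$. The convergence is locally uniform, and so is that of the gradient, the Hessian and the HQ matrices. Moreover, $\lambda\|V\|^2$ tends to the stiffness of $F$. Start with $x''=0$. By the same continuity argument, for small $\lambda$ and $\eta$ we have $\lambda\|V\|^2<\chi$ and a relative gap above $\varepsilon$ at iteration $k$. Since the gap is nonincreasing, $K(\chi,\varepsilon)>k$. □

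### 3.2. A planar cell.

From now on, $\chi$ is large. For the GY stepsize only, we also assume that $T(\chi)^2=o(\chi)$. Let

$$m=\chi/400,\qquad T=T(m),\qquad\Gamma=1+m\,\omega(T),\qquad\tau=6/\Gamma .$$

By (2.1), we have $\Gamma\sim m/T\to\infty$, $\Gamma=o(m)$ and $\tau\sim6T/m\to0$. Let

$$(\Lambda,\Delta)=\begin{cases}(m,\ 5\Gamma)&\text{for GR and LS,}\\ \big(a\theta/(768\tau),\ 5m/a\big)&\text{for GY,}\end{cases}\qquad\rho_0=1-\frac{32\Delta\tau^2}{\theta\Lambda}.$$

Then $\Lambda\to\infty$, $\Lambda\le m$, and

$$1-\rho_0=\begin{cases}O(T/m^2)&\text{for GR and LS,}\\O(T^3/m^2)&\text{for GY,}\end{cases}\tag{3.3}$$

with constants that depend only on $\theta$ and $a$. In all cases, $1-\rho_0=o(\tau)$.

Let $b_1=1$ and $b_2=6$. For $w>0$ and $\mu>0$ with $\Lambda/2\le\mu^2\le32\Lambda$, define

$$F(\xi,z)=\tfrac12(\xi-\mu/\tau)^2+\tfrac12z^2+m\,\phi_{1/T}(z)+3\sum_{i=1}^2\sum_\pm\phi_w\big(\mu\xi+b_i(1\pm z)\big).\tag{3.4}$$

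This cell is invariant under the reflection $z\mapsto-z$. It satisfies

$$\sum_cq_cv_cv_c^{\rm t}=\mathrm{Diag}\{12\mu^2,\ m+222\},\tag{3.5}$$

so its stiffness is at most $384m<\chi$.

The width $w$ is always chosen last, as small as needed for the given $\chi$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\chi\to\infty$ with such a choice, and they are uniform in the orbit index $n$.

For small $w$, the last four terms of (3.4) hardly affect the gradient. Near $(0,-1)$, however, two of them let us steer the Hessian. To describe this, let $v_i=(\mu,b_i)$ and $f=(\mu,6)$. For $h\in(0,3)^2$, let

$$A(h)=\mathrm{Diag}\{1,2\}+h_1v_1v_1^{\rm t}+h_2v_2v_2^{\rm t},\qquad S(h)=Q(A(h))f/\tau .$$

**Definition 3.3.** The function $Q$ is *admissible* for $\mu$ on a compact set $\mathcal D\subset(0,3)^2$ if $Q(1)=\tau(1+o(1))$, and if every continuous map $\mathcal D\to\mathbb R^2$ that is uniformly close enough to $S$ takes both values $(0,1)$ and $(0,2)$.

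**Lemma 3.4.** *Let $Q$ be admissible. For all small $w$, the cell (3.4) has a $Q$-orbit with the following properties.*

(i) *Let $\ell_{-1}=1$, and $\ell_n=2$ for $n\le-2$. For $n<0$ there are $h^{(n)}\in\mathcal D$ such that, after reflection when $n$ is even, the differences*

$$p_n-(0,-1),\quad g_n+f/\tau,\quad A_n-A(h^{(n)}),\quad s_n-(0,\ell_n),\quad S(h^{(n)})-(0,\ell_n)$$

*tend to zero as $w\to0$, uniformly in $n$.*

(ii) *For $n\ge0$, there are $\zeta_n>0$, with $\zeta_0=(1+o(1))\mu/\tau$ and $1-2\tau\le\zeta_{n+1}/\zeta_n\le1-\tau/2$, such that*

$$g_n=-(1+o(1))(\zeta_n,0),\qquad s_n=(1+o(1))(\tau\zeta_n,0).$$

*Moreover, $(1,0)$ is an eigenvector of $A_n$ and of $B_{\rm GR}(p_n)$, with eigenvalues $1+o(1)$.*

*Proof.* Let $G(p)=p-Q(\nabla^2F(p))\nabla F(p)$. This map commutes with the reflection. For $h\in\mathcal D$, define $t_i>0$ by $3\phi''(t_i)=h_i$, and let $p_w(h)=(\xi,z)$ be the solution of

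$$\mu\xi+b_i(1+z)=w\,t_i,\qquad i=1,2.$$

The map $p_w$ is continuous. As $w\to0$, we have, uniformly on $\mathcal D$,

$$p_w(h)\to(0,-1),\qquad\nabla F(p_w(h))\to-(\mu/\tau,\Gamma)=-f/\tau,\qquad\nabla^2F(p_w(h))\to A(h).$$

For the last limit, we use $m\phi''(T)=1$. We also use that the arguments $\mu\xi+b_i(1-z)$ tend to $2b_i\ne0$, so that the curvature of these two terms vanishes. Hence $G(p_w(h))\to(0,-1)+S(h)$ uniformly.

Let $U_-=p_w(\mathcal D)$, and let $U_+$ be its mirror image. For $p'\in U_+$, the map $h\mapsto G(p_w(h))-p'+(0,2)$ tends to $S$, uniformly in $h$ and $p'$. For small $w$ it thus takes the value $(0,2)$, which means that $p'\in G(U_-)$. Likewise, the map $h\mapsto G(p_w(h))+(0,1)$ takes the value $(0,1)$. By symmetry, we obtain

$$G(U_-)\supset U_+\cup\{(0,0)\},\qquad G(U_+)\supset U_- .$$

Set $p_0=(0,0)$, and choose successive preimages $p_{-1}\in U_-$, $p_{-2}\in U_+$, $p_{-3}\in U_-$, and so on. This proves (i).

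On the axis $z=0$, symmetry makes the gradient horizontal, and the Hessian and GR matrices diagonal. For $\xi\ge0$, the arguments $\mu\xi+b_i$ are at least $1$. Thus the first diagonal entries of both matrices tend to $1$ as $w\to0$, uniformly in $\xi\ge0$. The minimizer is $(\xi^*,0)$, where $\xi^*\to\mu/\tau$.

For $0<\zeta\le\xi^*$, it follows that the gradient at $(\xi^*-\zeta,0)$ is $-(1+o(1))(\zeta,0)$, and that $G$ moves this point by $(1+o(1))(\tau\zeta,0)$. Since $\tau\to0$, the image lies on the same segment. Writing $p_n=G^n(p_0)=(\xi^*-\zeta_n,0)$ gives (ii). □

**Lemma 3.5.** *For this orbit, uniformly in $\rho\in[\rho_0,1]$,*

$$\sum_{n\ge0}\rho^{-n}\zeta_n^2=O(\Lambda/\tau^3).\tag{3.6}$$

*For $\rho\in[\rho_0,1)$, the sum $\sum_{n\in\mathbb Z}\rho^{-n}\|g_n\|^2$ is finite. The function $\Sigma(\rho)=\sum_{n\in\mathbb Z}\rho^{-n}\sigma_n$ is continuous on $[\rho_0,1)$, is positive at $\rho_0$, and tends to $-\infty$ as $\rho\to1$.*

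*Proof.* Since $\rho_0\ge1-\tau/2$, we have $\rho^{-n}\zeta_n^2\le(1-\tau/2)^n\zeta_0^2$, which gives (3.6). The orbit is bounded for $n<0$. Hence both series converge uniformly on compact subsets of $[\rho_0,1)$.

For $n\le-2$, Lemma 3.4(i) and (3.5) give

$$\sigma_n=\begin{cases}2\theta\Gamma-4\Gamma+O(1)&\text{for GR,}\\-2\Gamma+o(1)&\text{for LS,}\\2\theta\Gamma-4m/a+O(1)&\text{for GY.}\end{cases}$$

In the GR case, we used $0\le\omega\le1$ for the four terms of width $w$. Similarly, $\sigma_{-1}$ equals $(\theta-1)\Gamma+O(1)$, $o(1)$ and $\theta\Gamma-m/a+O(1)$, respectively. In all cases,

$$-\Delta\le\sigma_n\le-1\quad(n\le-2),\qquad|\sigma_{-1}|\le\Delta .\tag{3.7}$$

For $n\ge0$, Lemma 3.4(ii) gives $\sigma_n=(\theta+o(1))\tau\zeta_n^2$ for GR and LS. For GY, it gives $\sigma_n=(\theta-12\mu^2\tau/a+o(1))\tau\zeta_n^2$, where $12\mu^2\tau/a\le\theta/2$ by the choice of $\Lambda$. Thus $\theta\tau\zeta_n^2/3\le\sigma_n\le3\tau\zeta_n^2$. With (3.6) and (3.7), this shows that $\Sigma(\rho)\to-\infty$ as $\rho\to1$.

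Finally, $\zeta_n^2\ge(1-4\tau)^n\zeta_0^2$ and $\zeta_0^2\ge3\Lambda/(8\tau^2)$. Therefore

$$\Sigma(\rho_0)>\frac{\theta\zeta_0^2}{12}-\frac{\Delta}{1-\rho_0}\ge\frac{\theta\Lambda}{32\tau^2}-\frac\Delta{1-\rho_0}=0.\qquad\square$$

### 3.3. Application to exact and truncated Newton directions.

**Lemma 3.6.** *Let $I=\infty$. For large $\chi$, the hypotheses of Lemma 3.2 can be met with some $\rho\ge\rho_0$.*

*Proof.* Take $Q(t)=\tau/t$, $\mu^2=\Lambda$ and $\mathcal D=[1/100,1]^2$. Then $S(h)=A(h)^{-1}f$, and the equation $S(h)=(0,\ell)$ reads

$$\ell(h_1+6h_2)=1,\qquad\ell(2+h_1+36h_2)=6 .$$

Its solution is $h=(2/5,1/10)$ for $\ell=1$, and $h=(2/5,1/60)$ for $\ell=2$. Both points are interior to $\mathcal D$. At each of them, the two vectors $\partial S/\partial h_i=-\ell b_iA(h)^{-1}v_i$ are independent. Hence $S$ has a continuous right inverse $S^{-1}$, with values in $\mathcal D$, on a closed disk centered at $(0,\ell)$.

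If a continuous map $\tilde S$ is close enough to $S$, then $u\mapsto(0,\ell)+u-\tilde S(S^{-1}(u))$ maps this disk into itself. By Brouwer's theorem, $\tilde S$ takes the value $(0,\ell)$. Thus $Q$ is admissible. Use the single cell (3.4), and take for $\rho$ a zero of $\Sigma$, which exists by Lemma 3.5. □

For finite $I$, we choose the polynomial $Q$ first. We then adjust the weights of several cells so that CG returns a multiple of it. We use the Poincaré–Miranda theorem [12]: a continuous map from a box of $\mathbb R^r$ to $\mathbb R^r$ has a zero if, for each $i$, its $i$th component is positive on one of the two faces normal to the $i$th axis and negative on the other.

**Lemma 3.7.** *Let $2\le I<\infty$ be fixed. For large $\chi$, the hypotheses of Lemma 3.2 can be met with some $\rho\ge\rho_0$.*

*Proof.* In this proof, the implicit constants may depend on $I$. Let $\nu_j=1+j/I$ for $1\le j\le I-1$, and

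$$\Pi(t)=\prod_{j=1}^{I-1}(1-t/\nu_j),\qquad Q(t)=\tau\,\Pi(t/\Lambda).$$

We use $2(I-1)$ cells (3.4), indexed by $j$ and by $\kappa\in\{1/16,\,2\}$, with $\mu^2=\Lambda\nu_j/\kappa\in[\Lambda/2,32\Lambda]$.

*Step 1: admissibility.* Clearly $Q(1)=\tau(1+o(1))$. Fix $(j,\kappa)$, and use the coordinates $\bar h=h_1+h_2$ and $\bar b=(h_1+6h_2)/\bar h$. Let $\mathcal D\subset(0,3)^2$ be defined by

$$|\bar h/\kappa-1|\le1/(4I),\qquad3\le\bar b\le11/2 .$$

Since $b_i^2=7b_i-6$, we have

$$A(h)=\begin{pmatrix}1+\bar h\mu^2&\bar h\bar b\mu\\\bar h\bar b\mu&2+\bar h(7\bar b-6)\end{pmatrix}.$$

Uniformly on $\mathcal D$, this matrix has eigenvalues $\lambda_+=\bar h\mu^2+O(1)$ and $\lambda_-=O(1)$. It has unit eigenvectors, continuous in $h$, of the form

$$e_+=(1,\bar b/\mu)+O(\mu^{-2}),\qquad e_-=(-\bar b/\mu,1)+O(\mu^{-2}).$$

Consequently, for $s=(0,\ell)$ with $\ell\in\{1,2\}$,

$$e_+^{\rm t}f=\mu+O(\mu^{-1}),\qquad e_-^{\rm t}f=6-\bar b+O(\mu^{-1}),\qquad\lambda_+e_+^{\rm t}s=\ell\bar h\bar b\mu+O(1),\tag{3.8}$$

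$$e_+^{\rm t}(S(h)-s)=\mu\,\Pi(\nu_j\bar h/\kappa)+O(\mu^{-1}),\qquad e_-^{\rm t}(S(h)-s)=6-\bar b-\ell+O(\mu^{-1}).\tag{3.9}$$

On $\mathcal D$, the number $\nu_j\bar h/\kappa$ stays within $1/(2I)$ of $\nu_j$. The only zero of $\Pi$ in that range is the simple zero $\nu_j$. For large $\chi$, the first expression in (3.9) thus has strictly opposite signs at the two extreme values of $\bar h$. The second is positive at $\bar b=3$ and negative at $\bar b=11/2$. These signs persist under small perturbations of $S$, so $Q$ is admissible by the Poincaré–Miranda theorem.

Take the orbits given by Lemma 3.4. By (3.9) and Lemma 3.4(i), the parameters $h^{(n)}$ satisfy

$$\bar h=\kappa+o(1),\qquad\bar b=6-\ell_n+o(1)\qquad(n<0).\tag{3.10}$$

*Step 2: choice of $\beta$.* Give weight $\pi_j\in[0,1]$ to the cell $(j,2)$, and weight $1-\pi_j$ to the cell $(j,1/16)$. For $\rho\in[\rho_0,1)$, let

$$\beta=-[\![g^{\rm t}s]\!]\,/\,[\![s^{\rm t}As]\!].$$

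Since $Q(A_n)g_n=-s_n$, this choice gives (3.2) for $P=Q$.

The number $\tau\beta$ is a weighted mean of the ratios $-\tau g_n^{\rm t}s_n/s_n^{\rm t}A_ns_n$. For $n\ge0$, these ratios are $1+o(1)$. For $n<0$, by (3.10), they are

$$\frac{6}{\ell_n\big(2+\kappa(36-7\ell_n)\big)}+o(1),$$

and the main term takes the four values $3/46$, $1/10$, $8/9$ and $96/61$. Hence, uniformly in the weights and in $\rho$,

$$12/23-o(1)\le8\tau\beta\le13 .\tag{3.11}$$

*Step 3: the remaining equations.* Let $L_1,\dots,L_{I-1}$ be the Lagrange polynomials of degree $I-2$ on the nodes $\nu_j$. Together with $Q$, the polynomials $L_i(\cdot/\Lambda)$ form a basis of the polynomials of degree less than $I$. Thus (3.2) reduces to

$$E_i:=\tau^2\,[\![(g+\beta As)^{\rm t}L_i(A/\Lambda)g]\!]=0,\qquad1\le i\le I-1 .$$

Consider the cell $(j,\kappa)$ and an index $n<0$. By Lemma 3.4(i), the corresponding term of $E_i$, before weighting, is

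$$\sum_\pm L_i(\lambda_\pm/\Lambda)\,(e_\pm^{\rm t}f)\,\big(e_\pm^{\rm t}f-\tau\beta\lambda_\pm e_\pm^{\rm t}s\big)+o(1),\qquad s=(0,\ell_n).$$

The contribution of $e_-$ is $O(1)$. For $n=-1$, the whole term is $O(\Lambda)$. For $n\le-2$, by (3.8) and (3.10), it equals

$$\mu^2\big(L_i(\nu_j)(1-8\kappa\tau\beta)+o(1)\big)=\Lambda\nu_j\big(L_i(\nu_j)(1/\kappa-8\tau\beta)+o(1)\big).$$

By Lemma 3.4(ii) and (3.6), the indices $n\ge0$ contribute $O(\Lambda/\tau)$ in total.

The indices $n\le-2$ have total weight $W=\rho^2/(1-\rho)$. Since $1-\rho_0=o(\tau)$, we have $W\tau\to\infty$ uniformly in $\rho\in[\rho_0,1)$, so these indices dominate. As $L_i(\nu_j)$ is $1$ for $j=i$ and $0$ otherwise, we obtain

$$\frac{E_i}{W\Lambda\nu_i}=16(1-\pi_i)+\frac{\pi_i}2-8\tau\beta+o(1),$$

uniformly in the weights and in $\rho$. Since $12/23>1/2$ and $13<16$, it follows from (3.11) that, for large $\chi$, we have $E_i>0$ when $\pi_i=0$ and $E_i<0$ when $\pi_i=1$.

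By Lemma 3.5, there is $\rho_1\in(\rho_0,1)$ such that $\Sigma(\rho_0)>0>\Sigma(\rho_1)$ for all our cells. The map

$$(\pi_1,\dots,\pi_{I-1},\rho)\mapsto(E_1,\dots,E_{I-1},[\![\sigma]\!])$$

is continuous on $[0,1]^{I-1}\times[\rho_0,\rho_1]$, and it meets the sign conditions of the Poincaré–Miranda theorem. At a zero of this map, both (3.1) and (3.2) hold. The condition on $[\![\,\|g\|^2]\!]$ follows from Lemma 3.5. □

**Theorem 3.8.** *Let $\phi$ satisfy Assumption 2.1, let $\theta\in(0,2)$, and consider the Newton algorithm with $I_k\equiv I\in\{2,3,\dots,\infty\}$. There exist $c=c(\theta,a)>0$ and $\chi_0=\chi_0(\phi,\theta,a,I)$ such that the following holds for all $\chi\ge\chi_0$ and $\varepsilon\in(0,1)$.*

(i) *For the GR and LS stepsizes,*

$$c\,\frac{\chi^2}{T(\chi)}\ln\frac1\varepsilon\ \le\ K(\chi,\varepsilon)\ \le\ 1+\frac{(1+\chi)(1+t_0\chi/T(\chi))}{\theta(2-\theta)}\ln\frac1\varepsilon .$$

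*In particular, (1.4) holds.*

(ii) *For the GY stepsize, provided that $T(\chi)^2=o(\chi)$,*

$$c\,\frac{\chi^2}{T(\chi)^3}\ln\frac1\varepsilon\ \le\ K(\chi,\varepsilon)\ \le\ 1+\frac{(1+\chi)(1+\chi/a)}{\theta(2-\theta)}\ln\frac1\varepsilon .$$

*Proof.* The upper bounds follow from Theorem 2.4. Lemmas 3.2, 3.6 and 3.7 give

$$K(\chi,\varepsilon)\ge\frac{\ln(1/\varepsilon)}{\ln(1/\rho_0)}\ge\frac{\ln(1/\varepsilon)}{2(1-\rho_0)}.$$

The lower bounds follow from (3.3), since $m=\chi/400$ and $T(m)\le T(\chi)$. □

## 4. Consequences for usual potentials.

The three potentials of Table 4.1 satisfy Assumption 2.1 with $t_0=1$. The potential $\sqrt{\delta^2+t^2}$ used in [13] reduces to the second one by rescaling, with $\chi=\lambda\|V\|^2/\delta$.

| $\phi(t)$ | $T(\chi)$ | Newton, fixed $2\le I\le\infty$, GR or LS stepsize | Truncated HQ, or Newton with $I=1$ |
|---|---|---|---|
| $\lvert t\rvert-\ln(1+\lvert t\rvert)$ | $\sqrt\chi-1$ | $\Theta(\chi^{3/2})$ | $O(\chi)$ |
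| $\sqrt{1+t^2}$ | $\sqrt{\chi^{2/3}-1}$ | $\Theta(\chi^{5/3})$ | $O(\chi)$ |
| $\ln\cosh t$ | $\operatorname{arcosh}\sqrt\chi$ | $\Theta(\chi^2/\ln\chi)$ | $O(\chi)$ |

TABLE 4.1. *Order of $K(\chi,\varepsilon)/\ln(1/\varepsilon)$ as $\chi\to\infty$, for $\varepsilon\le1/2$.*

The last row also gives the worst case of Newton's method with exact line search for ridge logistic regression. Indeed, up to a constant, the criterion $\frac12\|x\|^2+\lambda\sum_c\ln(1+e^{2[Vx]_c})$ is (1.1) with $\phi=\ln\cosh$ and $y=-\lambda V^{\rm t}\mathbf 1$. Any other $y$ is obtained by appending to $V$ a number $n$ of copies of a row $u^{\rm t}/n$, for a suitable $u$. As $n\to\infty$, the added $\ln\cosh$ terms vanish locally in $\mathcal C^2$, and so does their contribution to $\lambda\|V\|^2$. The continuity argument of Lemma 3.2 then transfers the lower bound.

For the GY stepsize, our bounds are not tight. With $\phi=\ln\cosh$ they differ by a factor $\ln^3\chi$. With the hyperbolic potential they only place the exponent between $1$ and $2$.

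The lower bounds are worst-case statements. The matrix $V$ is designed for the purpose and is not a finite-difference matrix, and its size depends on $\chi$ and $\varepsilon$. By continuity, each example persists on an open set of data and initial points, but this set may be very small. The results therefore do not conflict with the good behavior observed in [13]. They show that, for a general $V$, the convergence theorem for the Newton algorithms cannot be strengthened to the $O(\chi\ln(1/\varepsilon))$ guarantee of the HQ algorithms. The loss already occurs with two inner iterations, and neither exact inner solves nor an exact line search removes it.
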